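# When Non-Expanding Path Coupling Suffices: Local Chains, Hard Constraints and Slowly Growing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The path coupling theorem of Bubley and Dyer bounds the mixing time of a Markov chain in terms of $\beta$, the expected factor by which one coupled step stretches the distance between adjacent states. On $n$ sites it gives $O(n\log n)$ steps when $\beta\le 1-\Omega(1/n)$. At $\beta=1$, it and its general successors give $O(n^3)$.

We show that the bound $O(n\log n)$ persists up to $\beta=1+\gamma/n$, for a small constant $\gamma>0$, under the following conditions. The sites form a graph of subexponential growth. The chain, metric and coupling are local, with bounded parameters, and the metric is comparable to Hamming distance. The state space has local *repair* and *gluing* properties. The chain may obey hard constraints, update blocks and be non-reversible. If its transitions can be undone, gluing is also necessary for the contraction estimate that we prove. A second theorem allows any bounded-degree graph, for reversible two-colour single-site chains satisfying local connectivity conditions.

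On graphs of subexponential growth, we thereby reduce Bubley and Dyer's cubic bounds to $O(n\log n)$ for sink-free orientations (minimum degree three) and for sink- and source-free orientations (minimum degree four).

## 1 Introduction

Many algorithms for sampling and approximate counting run a Markov chain which changes a configuration on $n$ sites a few sites at a time. A standard tool for analysing such chains is the path coupling theorem of Bubley and Dyer [5], extended to general path metrics by Dyer and Greenhill [8]. One couples a single step from each pair of adjacent states, and computes the worst factor $\beta$ by which their expected distance grows. If $\beta\le1-\Omega(1/n)$, the chain mixes in $O(n\log n)$ steps.

Natural couplings often give exactly $\beta=1$. Bubley and Dyer then compare the distance with a random walk. Bordewich and Dyer [4] removed the variance condition which this comparison needs. Münch and Salez [17, Corollary 1] proved the bound $160D^2/P_{\min}$ for every lazy chain with $\beta\le 1$ in the transition distance, where $D$ is the diameter and $P_{\min}$ is the least positive transition probability. With $D$ of order $n$ and $P_{\min}$ of order $1/n$, all these results give $O(n^3)$.

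Multi-step couplings [6, 12, 16] give $O(n\log n)$ in certain boundary cases, but a strict contraction must first be found for the model at hand. The matrix norm criteria [7, 11], and the passage from couplings to entropy factorization [2], also start from a strict inequality. For colourings and the antiferromagnetic Potts model at large degree, special methods now reach far beyond path coupling [3].

In this paper we show that, for a wide class of chains, no strict contraction has to be found. Section 2 contains two theorems of this kind. The first applies to local chains, metrics and couplings on graphs of subexponential growth, provided that the state space has two combinatorial properties, repair and gluing. The second drops the growth condition for reversible two-colour single-site chains which are locally connected in a suitable sense. Both allow hard constraints, and both tolerate $\beta\le 1+\gamma/n$. We also prove a converse to the first theorem. For chains whose transitions can be undone, and under its other hypotheses, contraction at rate $\Omega(1/n)$ holds *if and only if* the state space has the gluing property.

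Section 3.1 treats the two orientation problems of [5] on graphs of subexponential growth. Section 3.2 extends a classical ergodicity criterion to the case of equality, for translation-invariant finite-range spin-flip systems with positive rates. Section 3.3 shows that chains covered by our first theorem cannot have $\beta\le1$ at the critical point of a lattice Ising model. Section 4 lists some open questions.

### 1.1 Notation and preliminaries

Let $V$ be a set of $n$ sites, $C$ a set of $k$ colours, and $\Omega\subseteq C^V$. Write $H$ for Hamming distance. The sites are the vertices of a graph $G$ whose balls satisfy $|B_r(v)|\le g(r)$, with $g$ non-decreasing. We call $g$ *subexponential* if $\ln g(r)=o(r)$. Fix an integer $\ell\ge1$ and a number $0<b\le 1/2$.

A **local chain** $\mathcal M$ has transition matrix $P=\frac1n\sum_vK_v$. Each Markov kernel $K_v$ on $\Omega$ alters only the colours in $B_\ell(v)$, with probabilities depending only on those colours, and $K_v(X,X)\ge b$. A *move at $v$* is a transition of $K_v$ having probability at least $b$.

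A **local metric** is specified by *rules*. A rule at a site $a$ replaces one colouring of $B_\ell(a)$ by another, and has a length in $[b,1]$. Rules take states of $\Omega$ to states of $\Omega$, and the inverse of a rule is a rule of the same length. An application of a rule is an *arc* $\alpha=(a,X,Y)$, *located* at $a$, with length $w(\alpha)$. We assume that the arcs connect $\Omega$, let $d$ be the shortest-path metric, and require $d(X,Y)=w(\alpha)$ for each arc.

A **local coupling** assigns to each arc $(a,X,Y)$ a coupling $(X',Y')$ of one step from $X$ and $Y$. Whenever one copy chooses a site outside $B_{2\ell}(a)$, the other chooses the same site and makes the same change. The remaining transitions may be matched in any way. We put
$$\beta=\max_{(a,X,Y)}\ \mathbf E\,d(X',Y')/d(X,Y).$$
For local update rules and uniform site selection, the metrics and couplings in both theorems of [5] are of this form.

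The two combinatorial properties are as follows.

* **Repair.** Any $X\in\Omega$ can be turned into any $Y\in\Omega$ by moves at sites within distance $\ell$ of $\{v:X(v)\ne Y(v)\}$, with no site used more than $1/b$ times.
* **Gluing with radius $L$.** For all $X,Y\in\Omega$ and $v\in V$, some state of $\Omega$ agrees with $Y$ on $B_{3\ell}(v)$ and with $X$ outside $B_L(v)$.

Both are immediate if $\Omega=C^V$ and every change of a single site is a move at that site.

Let $\operatorname{Lip}f$ be the Lipschitz constant of $f:\Omega\to\mathbb R$ with respect to $d$. Our aim is the estimate
$$\operatorname{Lip}(P^tf)\le Ae^{-\gamma t/n}\operatorname{Lip}f\qquad\text{for all }f\text{ and }t.\tag{1}$$
Let $\mu_t$ be the law of the chain at time $t$, $\pi$ its equilibrium distribution, and $D$ the diameter of $d$. Indicator functions have Lipschitz constant at most $1/b$. Hence (1) gives $d_{TV}(\mu_t,\pi)\le\varepsilon$, from any start, once $t\ge\gamma^{-1}n\ln\big(AD/(b\varepsilon)\big)$.

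## 2 Two convergence theorems and a converse

The idea behind the first theorem is a conservation law which cannot hold. Suppose that coupled paths never lose expected length, and never admit a short cut. The chain keeps re-randomizing the end of a path, so we can keep attaching new arcs to it. In $Tn$ steps we load length of order $T$ per site into a region whose size has hardly changed. But a shortest path carries only bounded length per site. So some loss occurs within a bounded distance of every arc, and Lemma 1 turns that loss into contraction.

Following the extremal gradients of a Lipschitz function along a coupling is a device from the study of non-negative Ollivier curvature; see Jost, Münch and Rose [13].

In all proofs in this section we take $\ell=1$, by replacing $G$ with its $\ell$-th power. This preserves bounded degree and subexponential growth.

Given an arc $\alpha=(a,X,Y)$, run its coupling for one step and join $X'$ to $Y'$ by a *replacement path*. If a site outside $B_2(a)$ was chosen, this is the single arc given by the same rule. Otherwise it is a fixed shortest path. Let $S(\alpha,\alpha')$ be the expected number of occurrences of $\alpha'$ in this path, and write $\nabla f(\alpha)=f(X)-f(Y)$. Then
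$$\nabla Pf=S\nabla f,\qquad Sw\le\beta w.\tag{2}$$

A *patch* with centre $o$ and radius $R$ is a set $\mathcal E$ of arcs located in $B_R(o)$, at least one of them at $o$, whose endpoints all agree outside $B_{R+2}(o)$. A patch has at most $M=g(R)k^{2g(R+2)}$ arcs, where we take $g$ to be integer-valued. We call it *$\eta$-leaky* if at least one of the following holds.

* **(a)** Some $\alpha\in\mathcal E$ has $Sw(\alpha)\le w(\alpha)-\eta/n$.
* **(b)** There are $\alpha\in\mathcal E$ and $\alpha'\notin\mathcal E$ with $S(\alpha,\alpha')\ge\eta/n$, such that $\mathcal E\cup\{\alpha'\}$ is a patch with the same centre and radius.
* **(c)** Every $f$ with $\operatorname{Lip}f\le1$ has $\sum_{\alpha\in\mathcal E}\big(w(\alpha)-\nabla f(\alpha)\big)\ge\eta$.

**Lemma 1 (Patch)** *Consider a local chain whose moves connect $\Omega$, with a local metric and coupling. Let $0<\eta\le b$. Suppose that, if $n\ge n_0$, every patch of radius $R$ is $\eta$-leaky. Then there are $A,\gamma>0$, depending only on $k,g,b,R,\eta,n_0$, such that $\beta\le1+\gamma/n$ implies (1).*

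**Proof:** Put
$$N=g(R+3)+1,\qquad 3\gamma=\eta(\eta/M)^Me^{-2N},\qquad \bar\beta=1+\gamma/n.$$
Assume first that $n\ge\max\{n_0,M,2N\}$. Let $\operatorname{Lip}f\le1$, and define the *slack* $\sigma_t=w-\bar\beta^{-t}\nabla P^tf$. By (2), $\sigma_t\ge0$ and
$$\bar\beta\sigma_{t+1}=(\bar\beta w-Sw)+S\sigma_t,\tag{3}$$
where both terms on the right are non-negative. Write $\sigma_t(\mathcal E)=\sum_{\alpha\in\mathcal E}\sigma_t(\alpha)$. Let $s_m(t)$ be the minimum of $\eta$ and of $\sigma_t(\mathcal E)$ over all patches of radius $R$ with at least $m$ arcs. Thus $s_{M+1}(t)=\eta$.

Sum (3) over such a patch $\mathcal E$, with centre $o$. An update at a site outside $B_{R+3}(o)$ acts in the same way on all the endpoints, and so turns $\mathcal E$ into a random patch of the same size. Each such site therefore contributes at least $s_m(t)/n$. Set one of these sites aside. The others contribute at least $(1-N/n)s_m(t)$. The site set aside contributes at least $(b/n)\sigma_t(\mathcal E)$, through its holding probability.

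Each kind of leak supplies a further $(\eta/n)s_{m+1}(t)$.

* In case (a), it comes from the first term of (3).
* In case (c), it comes from the site set aside, since $s_{m+1}(t)\le\eta\le b$.
* In case (b), no site outside $B_{R+3}(o)$ contributes to $S(\alpha,\alpha')$. We may therefore add $(\eta/n)\sigma_t(\alpha')$ to the contribution of the site set aside, obtaining at least $(\eta/n)\sigma_t(\mathcal E\cup\{\alpha'\})$.

The resulting lower bound is at most $\eta$, so for $1\le m\le M$,
$$\bar\beta s_m(t+1)\ge(1-N/n)s_m(t)+(\eta/n)s_{m+1}(t).$$
Induction on $t$ gives
$$\bar\beta^ts_{M+1-j}(t)\ge\eta\binom tj(\eta/n)^j(1-N/n)^t\qquad(0\le j\le M).$$
Taking $t=n$ and $j=M$, we find $\bar\beta^ns_1(n)\ge3\gamma$. A single arc is a patch, and $w\le 1$, so
$$\nabla P^nf\le(e^\gamma-3\gamma)w\le e^{-\gamma}w.$$
Iterating, and using (2) for the remaining steps, proves (1) with $A=e^{2\gamma}$.

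For smaller $n$, the size of $\Omega$ is bounded. All entries of some bounded power of $P$ are then bounded below, so (1) holds after increasing $A$ and decreasing $\gamma$. □

**Theorem 1 (Local Path Coupling)** *Let $g$ be subexponential. Let $\mathcal M$ be a local chain with a local metric $d\le H/b$ and a local coupling. Suppose that repair holds, and that gluing holds with radius $L$. Then there are $A,\gamma>0$, depending only on $k,g,\ell,b,L$, such that $\beta\le1+\gamma/n$ implies (1). In that case $\mathcal M$ has mixing time $O(n\log(n/\varepsilon))$.*

**Proof:** We may assume $L\ge3$. Define
$$\lambda=\lceil2g(3)/b^2\rceil+3,\quad \Gamma=g(2)\lambda2^\lambda,\quad m=\lceil g(L+1)/b\rceil,\quad p=(b/m)^me^{-2g(L+3)}.$$
Then choose, in this order:

1. integers $T>12g(1)g(4)/(pb^2)$ and $s$ with $2^s\ge Te^{\Gamma T}$;
2. a multiple $r_0$ of $s$ with $2^{r_0/s}>g(r_0)$, and put $\Phi=2^sg(r_0)$;
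3. $R\ge r_0+L+\lambda+4$ with $\Phi\,2^{\lambda+r_0-R}\le1/(2g(R))$;
4. $0<\eta\le b/2$ with $T\Phi M\eta\le1/(2g(R))$.

Subexponential growth makes the second and third choices possible. Let $n\ge\max\{m,2g(L+3)\}$. By Lemma 1, it suffices to derive a contradiction from a patch $\mathcal E$, with centre $o$ and radius $R$, which is not $\eta$-leaky. Write $B_r$ for $B_r(o)$.

*Replacement paths are local.* The replacement path of an arc $(a,X,Y)$ consists of at most $\lambda$ arcs, each acting inside $B_\lambda(a)$. This is clear if a site outside $B_2(a)$ is chosen. Otherwise $X'$ and $Y'$ agree with $X$ outside $B_3(a)$, so a shortest path between them has at most $g(3)/b^2$ arcs. The ball of each of these arcs is linked to $B_3(a)$ through overlapping balls of other arcs of the path. Indeed, the arcs not so linked would have no net effect and would not interact with the rest, so they could be deleted.

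*Good arcs.* Let $X_0$ be an endpoint of an arc of $\mathcal E$ at $o$. Let $\Omega_R$ be the set of states which agree with $X_0$ outside $B_R$. Call an arc *good* if it belongs to $\mathcal E$, has endpoints in $\Omega_R$, and is located in $B_{R-\lambda}$. We claim:

> $(*)$ If $(a,X,Y)$ is good, and $Z\in\Omega_R$ agrees with $X$ on $B_3(a)$, then the same rule applied to $Z$ gives a good arc.

Repair takes $X$ to $Z$ by moves at sites of $B_{R+1}\setminus B_2(a)$. Each of these moves carries the arc along, with $S$-weight at least $b/n$, and changes nothing outside $B_{R+2}$. Since (b) fails, the arc stays in $\mathcal E$. This proves $(*)$.

Let $U_r$ be the set of locations of good arcs in $B_r$, so that $o\in U_0$. By the choice of $r_0$, some $r\le r_0$ has $|U_{r+s}|\le2|U_r|$. Let $I$ be a maximal subset of $U_r$ whose points are at mutual distance greater than 4. Then
$$|U_{r+s}|\le2g(4)|I|.\tag{4}$$
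For each $a\in I$ fix a good arc $(a,X_a,Y_a)$. Call $a$ *ready* in a state which agrees with $X_a$ on $B_3(a)$.

Let $Q$ be the chain on $\Omega_R$ obtained from $P$ by doing nothing whenever a site outside $B_{R-1}$ is chosen. From any state, $n$ steps of $Q$ leave a given $a\in I$ ready with probability at least $p$. To see this, note that gluing and repair provide $j\le m$ moves, at sites of $B_{L+1}(a)$, which make $a$ ready. Updates outside $B_{L+3}(a)$ do not interfere with them. The probability that the updates in $B_{L+3}(a)$ are exactly these moves, in order, is at least
$$\binom nj(b/n)^j\big(1-g(L+3)/n\big)^n\ge p.$$

*Loading a path.* We maintain a random sequence $Z_0,\dots,Z_h$ in $\Omega_R$. Each link between consecutive states is marked as either a good arc or a *gap*. Initially the sequence consists of $X_0$ alone.

In a *step*, we move every $Z_i$ according to $Q$. Across a good arc we use its coupling, with the updates outside $B_{R-1}$ suppressed. Across a gap we use the independent coupling. As in [5], these couplings are composed by sampling each new state conditionally on the preceding one. We then substitute for each good arc its replacement path, and mark as gaps any new arcs which are not good. An existing gap remains a single gap.

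A *round* consists of $n$ steps, after which we append the rule of $(a,X_a,Y_a)$ for every $a\in I$ which is ready in the last state. The spacing of $I$ ensures that these rules do not affect one another's readiness. By $(*)$, the appended arcs are good.

Perform $T$ rounds, and let $W$ be the total length of the good arcs at the end. We bound $\mathbf EW$ from both sides.

*Spreading and gaps.* Give an arc at $a$ the *mass* $2^{\max\{0,\operatorname{dist}(o,a)-r\}}$, and let a gap keep the mass with which it was created. In one step, a good arc has probability at most $g(2)/n$ of being replaced by at most $\lambda$ arcs, each with at most $2^\lambda$ times its mass. Otherwise its mass is unchanged. So at all times the expected total mass is at most
$$T|I|e^{\Gamma T}\le2^s|I|\le\Phi.$$
In particular, the expected number of links is at most $\Phi$, and the expected number of good arcs outside $B_{r+s}$ is at most $|I|$.

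A gap arises from an arc located outside $B_{R-\lambda}$, or from an arc not in $\mathcal E$. The expected number of gaps of the first kind is at most $\Phi2^{\lambda+r_0-R}$. Since (b) fails, a good arc produces in expectation at most $M\eta/n$ gaps of the second kind per step, giving at most $T\Phi M\eta$ in all. Thus
$$\mathbf E(\text{number of gaps})\le1/g(R).\tag{5}$$

*The lower bound.* Within a round the last state evolves according to $Q$, so the expected length appended in $T$ rounds is at least $pbT|I|$. Since (a) fails, substituting a replacement path loses expected length at most $\eta/n$ per good arc per step. These losses total at most $T\Phi\eta\le1$. By (5), the expected length lost to gaps is also at most 1. Hence
$$\mathbf EW\ge pbT|I|-2.\tag{6}$$

*The upper bound.* Since (c) fails and $\eta\le b/2$, some $f$ with $\operatorname{Lip}f\le1$ has $\nabla f\ge w/2$ on $\mathcal E$. A run of consecutive good arcs from $Z$ to $Z'$ therefore has length at most
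$$2\big(f(Z)-f(Z')\big)\le2H(Z,Z')/b.$$
If there are no gaps, there is one run, and $H(Z,Z')$ is at most $g(1)$ times the number of distinct locations in it. If there are $j\ge1$ gaps, there are at most $2j$ maximal runs, each with $H(Z,Z')\le g(R)$. Using (4) and (5),
$$\mathbf EW\le\frac2b\Big(g(1)\big(|U_{r+s}|+|I|\big)+2\Big)\le\frac{10g(1)g(4)}b|I|.$$
Together with (6), this gives $pbT\le12g(1)g(4)/b$, contrary to the choice of $T$. □

**Remark:** Gluing cannot be dropped. The non-decreasing binary strings of length $n$ are the solutions of a TWICE-SAT instance. For them the Metropolis chain of [5] has $\beta\le1$ and satisfies every other hypothesis of Theorem 1. It is a symmetric random walk on $n+1$ points which moves with probability at most $1/n$, so it needs order $n^3$ steps.

Nor does (1) survive any exponential rate of growth. Take a rooted tree with all leaves at the same depth, in which an internal vertex has two children if its depth is $-1$ modulo $q$, and one child otherwise. Its balls have size $O(2^{r/q})$. Let a site copy its parent with probability $2^{-1/q}$, and otherwise take a uniform colour from $\{0,1\}$; the root always does the latter. Give a site $v$ of depth $j$ the weight $w_v=2^{(j\bmod q)/q-1}$. In the weighted Hamming metric, $\beta\le1$. Yet the effect of changing the root on $\mathbf E\sum_vw_vX_t(v)$ is conserved until it reaches the leaves. It therefore does not decay within $O(n)$ steps as the depth grows. ○

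The chain in the last example is not reversible. For reversible two-colour single-site chains, a correlation inequality can take the place of the growth condition. The proof below uses positive correlations for monotone dynamics, an idea due to Harris [10]. It integrates a differential inequality in an external field, as is familiar from mean-field bounds for ferromagnets.

Call $v$ *free* in $X\in\Omega\subseteq\{0,1\}^V$ if flipping $v$ gives a state of $\Omega$. Let $p_v(X)$ be the probability that $K_v$, applied to $X$, gives $v$ the colour 1.

**Theorem 2 (Two-Colour Path Coupling)** *Let $G$ have maximum degree $\Delta$. Let $\mathcal M$ be an irreducible reversible local chain on $\Omega\subseteq\{0,1\}^V$, in which $K_v$ alters only $v$, and every flip of a free site is a move. Suppose that, for every $v$:*

1. *from any state, $v$ can be made free by moves in $B_\ell(v)$;*
2. *any two states which agree at $v$, and in which $v$ is free, are joined by moves which keep $v$ free, at sites other than $v$ within distance $\ell$ of $v$ or of a site where the two states differ.*

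*Then there are $A,\gamma>0$, depending only on $\Delta,\ell,b$, such that (1) holds for the transition distance, provided that*
$$\sum_j|p_j(X)-p_j(Y)|\le1+\gamma\quad\text{whenever }X,Y\in\Omega\text{ and }H(X,Y)=1.$$

**Proof:** Take the flips as rules of length 1, each located at the flipped site. Couple by choosing the same site and coupling the new colours maximally. The hypothesis then says that $\beta\le1+\gamma/n$.

Fix a large $R$, depending only on $g(1)$ and $b$. By Lemma 1, it suffices to show that some $\eta>0$ makes every patch of radius $R$ leaky, in every such chain. Suppose instead that there are counterexamples $\mathcal E$ with $\eta\to0$.

For each of them, define $X_0$ and $\Omega_R$ as before. Let $\mathcal R$ consist of the arcs of $\mathcal E$ with endpoints in $\Omega_R$, and call their locations *active*. By condition 2 and the failure of (b), if $\mathcal R$ contains an arc, then it contains every arc in $\Omega_R$ with the same location and direction. By the failure of (c), it does not contain an arc together with its reverse. Relabel the colours at each site so that all arcs of $\mathcal R$ go from colour 1 to colour 0.

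Pass to a subsequence along which the graph on $B_R$, the set $\Omega_R$ (viewed on $B_R$) and $\mathcal R$ are fixed up to isomorphism, and the functions $p_j$, $j\in B_R$, converge. From an arc $\alpha$, the coupling produces an arc at $j$ with probability $|\nabla p_j(\alpha)|/n$, in the direction given by the sign of $\nabla p_j(\alpha)$. Since (a) and (b) fail, in the limit every $\alpha\in\mathcal R$ located in $B_{R-1}$ satisfies
$$\nabla p_j(\alpha)\ge0\ \ (j\text{ active}),\qquad\nabla p_j(\alpha)=0\ \ (j\text{ inactive}),\qquad\sum_j\nabla p_j(\alpha)\ge1.\tag{7}$$

Let $U$ be the set of active sites in $B_{R-1}$. Let $\mathcal K$ be the set of states reachable from $X_0$ by flips in $U$. A flip changes $\pi$ by a factor between $b$ and $1/b$. So we may assume that $\pi(\,\cdot\mid\mathcal K)$ converges to a positive distribution $\pi_0$, for which the limiting flip probabilities are reversible.

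Write $x_j=X(j)$ and $F=\sum_{j\in U}x_j$. For $0\le\theta\le1$, let $\pi_\theta\propto e^{\theta F}\pi_0$. This is reversible for the generator $\mathcal L$ on $\mathcal K$ which raises $j\in U$ at rate $e^\theta p_j$ and lowers it at rate $1-p_j$. Let $\mathcal D$ be the associated Dirichlet form.

Call a function on $\mathcal K$ *increasing* if its gradient is non-negative on the arcs of $\mathcal R$ in $\mathcal K$. By (7), raising one site does not decrease the raising rate of another, nor increase its lowering rate. Hence $I+\delta\mathcal L$ preserves increasing functions for small $\delta>0$, and so does $e^{t\mathcal L}$. For increasing $f,f'$ it follows that
$$\operatorname{Cov}_\theta(f,f')=\int_0^\infty\mathcal D(f,e^{t\mathcal L}f')\,dt\ge0.\tag{8}$$

Put $\psi_j=\max\{0,1-\operatorname{dist}(o,j)/(R-1)\}$ and
$$u=\mathcal L\sum_{j\in U}\psi_jx_j=\sum_{j\in U}\psi_j\big(p_j-x_j+(e^\theta-1)p_j(1-x_j)\big).$$
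Along an arc at $i$, only the terms with $j\in B_1(i)$ vary, and for these $|\psi_j-\psi_i|\le1/(R-1)$. Thus (7) gives $\nabla u\ge-\delta_\theta$, where
$$\delta_\theta=g(1)\Big(2\theta+\frac1{R-1}\Big).$$
So $u+\delta_\theta F$ is increasing, and (8) yields
$$\delta_\theta\,\frac{d}{d\theta}\mathbf E_\theta x_o=\delta_\theta\operatorname{Cov}_\theta(x_o,F)\ge-\operatorname{Cov}_\theta(x_o,u)=\mathcal D(x_o,x_o)\ge\frac b2\,\pi_\theta(o\text{ is free}).\tag{9}$$

It remains to bound the last probability. By condition 1, from any $X\in\mathcal K$ there is a sequence of flips in $B_1(o)$ ending with a flip of $o$. By (7), flipping a site of $U$ does not affect whether an inactive site is free. An inactive flip followed by an active one can therefore be performed in the opposite order. After moving all inactive flips to the end, we see that the active flips alone lead to a state $X^*\in\mathcal K$ in which $o$ is free.

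The states $X$ and $X^*$ differ only in $B_1(o)$, and are joined by at most $\nu=2^{g(1)}$ flips. So $\pi_\theta(X^*)\ge(b/e)^\nu\pi_\theta(X)$, and the map $X\mapsto X^*$ is at most $\nu$-to-one. The right side of (9) is therefore at least $c=b(b/e)^\nu/(2\nu)$. Integrating,
$$1\ge\int_0^1\frac{c}{\delta_\theta}\,d\theta=\frac{c}{2g(1)}\ln(2R-1).$$
This is false for large $R$. □

Conditions 1 and 2 hold, for example, when $\Omega$ is closed under changing ones to zeros and every site can take the colour 1. For the first, set $B_\ell(v)$ to zero. For the second, pass through the pointwise minimum of the two states.

We turn to the converse of Theorem 1. Its proof uses the standard bound on the speed at which disagreements travel (see, e.g., [9]).

**Theorem 3 (Necessity of Gluing)** *Let $g$ be subexponential. Let $\mathcal M$ be a local chain with the repair property and a local metric $d\le H/b$. Suppose that $K_v(X,Y)>0$ implies $K_v(Y,X)>0$. If (1) holds, then gluing holds with a radius depending only on $g,\ell,b,A,\gamma$.*

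**Proof:** Fix $X,Y\in\Omega$ and $v\in V$. For a large integer $m$, put $t=\lfloor mn/(2eg(2))\rfloor$ and $r=2m+5$. A *trail* in a run of $t$ steps is a subsequence of the updates in which consecutive sites are at distance at most 2. For $j\ge m$, the probability that a trail of $j$ updates starts at a given site is at most $g(2)^j\binom tjn^{-j}\le2^{-j}$. The same bound applies to trails ending there.

Let $\varphi$ be the indicator of a set of colourings of $B_r(v)$. By (1), a move at a site $u$ changes $P^t\varphi$ by at most $Ag(1)b^{-2}e^{-\gamma t/n}$. If $\operatorname{dist}(u,v)>r+2j$ with $j\ge m$, the change is also at most $g(2)2^{-j}$. For if two copies choose the same sites, and make the same changes wherever they see the same colours, a disagreement can reach $B_r(v)$ only along a trail of at least $j$ updates starting in $B_2(u)$.

Summing over a repair sequence from $X$ to $Y$ gives
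$$|P^t\varphi(X)-P^t\varphi(Y)|\le\frac{Ag(1)g(r+2m)}{b^3}e^{-\gamma t/n}+\frac{g(2)}b\sum_{j\ge m}g(r+2j+2)2^{-j}.$$
For large $m$, both this bound and $4g(r+1)2^{-m}$ are less than $1/2$. There are then runs from $X$ and from $Y$ whose final states agree on $B_r(v)$, and in which no trail of $m$ updates starts or ends in $B_{r+1}(v)$.

In the run from $X$, keep only the updates which begin a trail ending in $B_{r+1}(v)$. Each sees the same colours as it did before. They take $X$ to a state $X''$ which agrees with both final states on $B_r(v)$, and with $X$ outside $B_{r+2m}(v)$.

Now reverse the run from $Y$, and keep only those updates of the reversed run which begin a trail ending in $B_4(v)$. They read and write inside $B_r(v)$, so they may be applied to $X''$. The result agrees with $Y$ on $B_3(v)$ and with $X$ outside $B_{r+2m}(v)$. □

## 3 Applications

### 3.1 Orientations without sinks, or without sinks and sources

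Let $F$ be a simple graph with $n$ edges. The sites are the edges of $F$, the colours are their two directions, and $G$ is the line graph. The chain picks an edge and a direction uniformly, and adopts that direction if the resulting orientation is permitted. In the first model sinks are forbidden. In the second, both sinks and sources are forbidden.

Bubley and Dyer [5, Sections 3.2 and 3.3] showed that making the same choices in both copies gives $\beta\le1$ in the transition distance, for the second model when the minimum degree is at least four. They deduced mixing time $O(n^3\log\varepsilon^{-1})$. Sink-free orientations can be sampled quickly by other algorithms [1], but we know of no better published bound for these chains.

**Corollary 1** *Let the balls of $F$ be bounded by a subexponential function $g$. The chain on sink-free orientations has mixing time $O(n\log(n/\varepsilon))$ if $F$ has minimum degree at least three. So does the chain on sink- and source-free orientations if the minimum degree is at least four. The implied constants depend only on $g$.*

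**Proof:** We verify repair and gluing. Repair also gives $d\le H/b$ for a suitably small $b$, so Theorem 1 then applies. In both models the permitted out-degrees at a vertex form an interval containing 1 and 2.

Fix $m$ with $2^m>g(m)$. In any orientation, each vertex $u$ is the end of a directed path of length at most $m$ which starts at a vertex of out-degree at least 2. Otherwise every vertex reaching $u$ within $m$ steps would have out-degree at most 1 and in-degree at least 2. At least $2^m$ directed walks of length $m$ would end at $u$, each determined by its first vertex, which is impossible. The same statement holds with all directions reversed.

*Repair.* Direct the edges on which $X$ and $Y$ differ as in $X$. They split into directed cycles and directed paths, where each path goes from a vertex whose out-degree is larger in $X$ than in $Y$ to one where it is smaller. Reversing these pieces one after another keeps every out-degree between its values in $X$ and $Y$. It remains to reverse a single piece by flips.

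At an interior vertex of a piece, the out-degree temporarily rises by one if the incoming edge is flipped first, and falls by one otherwise. At least one of these options is permitted. On a path, any selection of options is realized by some order of the flips. On a cycle this is true unless all the selected options are the same. The only obstacle is thus a cycle whose vertices all have out-degree 1 or, in the second model, all have in-degree 1.

In the former case, take a shortest directed path from a vertex of out-degree at least 2 to the cycle, and reverse it. One vertex of the cycle now has out-degree 2, so the cycle can be reversed. Then restore the path. The latter case is symmetric.

These auxiliary paths have length at most $m$, and the cycles are edge-disjoint. So every flip is within a bounded distance of a disagreement, and each edge is flipped a bounded number of times.

*Gluing.* Given any set $E'$ of edges, start from $X$ and direct $E'$ as in $Y$. While some vertex within distance $m$ of $E'$ violates its constraint, flip one of its edges which disagrees with $Y$. This terminates, since the number of disagreements falls. Any remaining violations are at distance $m+1$ from $E'$.

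Remove each remaining sink by reversing a path of length at most $m$ from a vertex of out-degree at least 2. In the second model, treat sources symmetrically. These reversals create no violations and do not touch $E'$. The result agrees with $Y$ on $E'$, and with $X$ beyond distance $2m+1$ from $E'$. □

### 3.2 Spin-flip systems with positive rates

Consider the continuous-time process on $\{0,1\}^{\mathbb Z^\nu}$ in which site $v$ flips at rate $c(v,X)$. Write $X^v$ for $X$ with $v$ flipped. Assume that the rates are translation-invariant and have finite range, but do not assume reversibility.

The classical "$M<\varepsilon$" criterion [15, Theorem I.4.1] gives exponential ergodicity if
$$\sum_{v\ne0}\sup_X|c(v,X)-c(v,X^0)|<\inf_X\big(c(0,X)+c(0,X^0)\big).$$
The voter model attains equality and is not ergodic, but some of its rates vanish.

**Corollary 2** *If all the rates are positive, and*
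$$\sum_{v\ne0}|c(v,X)-c(v,X^0)|\le c(0,X)+c(0,X^0)\quad\text{for every }X,$$
*then the process has a unique invariant measure. Expectations of local functions converge exponentially fast, uniformly in the initial state.*

**Proof:** On a torus with $n$ sites, let $K_v$ flip $v$ with probability $c(v,X)/(2c_{\max})$, where $c_{\max}$ is the largest rate. Maximal coupling at the chosen site gives $\beta\le1$ in Hamming distance. Repair and gluing are immediate, so Theorem 1 applies uniformly in $n$. The process on the torus at time $\tau$ is this chain after a Poisson number of steps with mean $2c_{\max}n\tau$. Hence its laws from any two initial states are within variation distance $O(ne^{-\gamma'\tau})$, for a fixed $\gamma'>0$.

Take the side of the torus to be a large constant times $\tau$. By the continuous-time form of the trail estimate in Theorem 3, the processes on the torus and on $\mathbb Z^\nu$ can be coupled to agree on a fixed finite set at time $\tau$, except with probability $O(e^{-\tau})$. The expectations of a local function from any two initial states on $\mathbb Z^\nu$ therefore differ by $O(\tau^\nu e^{-\gamma'\tau}+e^{-\tau})$. Averaging one initial state over an invariant measure proves both claims. □

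### 3.3 Critical points

For the Ising model on the complete graph, the heat-bath chain has $\beta\le1$ at the critical temperature, where its mixing time has order $n^{3/2}$ [14]. Theorem 1 excludes such behaviour on lattices, whatever local blocks, metric or coupling are tried.

Indeed, suppose that (1) holds, with $d\le H/b$ and $\operatorname{Lip}f\le1$. A transition changes $P^sf$ by $O(e^{-\gamma s/n})$. Summing the variances of the increments of the martingale $P^{t-s}f(X_s)$, and letting $t\to\infty$, gives $\operatorname{Var}_\pi f=O(n)$. The magnetization has bounded Lipschitz constant in any local metric. For the critical Ising model on tori of fixed dimension at least two, its variance is not $O(n)$, since the susceptibility diverges [18].

Consequently, fix $\ell$ and $b$, and consider local chains for this model in which every single-site flip is a move. On all sufficiently large tori, every local coupling has $\beta>1+\gamma/n$ in every local metric $d\le H/b$.

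## 4 Conclusions and further work

For local chains with the repair property on graphs of subexponential growth, gluing turns a non-expanding path coupling into an $O(n\log n)$ mixing bound. When transitions can be undone, gluing is exactly what the contraction estimate (1) requires. The constants we obtain are very poor, and it would be useful to find realistic ones for particular chains.

Our hypotheses require all states to be accessible. They do not cover arguments which route paths through inaccessible states, such as the analysis of colourings in [5].

The tree in Section 2 shows that (1) can fail under exponential growth, but it is not an example of slow mixing. We do not know whether the mixing bound of Theorem 1 holds on every bounded-degree graph, even for reversible chains. Corollary 1 also remains open without the growth condition, since a deep tree directed towards its root prevents an edge from being freed by nearby moves.
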